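# Interference-based proofs in bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference-based proof systems, such as DRAT and weak substitution redundancy (WSR), preserve satisfiability rather than models. We study them under a bound on *memory*, the total size of the non-input clauses held at any one time. Our bounds are smaller than the input formula, but can be any polynomial in its number of variables $n$. We prove two results, both for randomly generated variants of the pigeonhole formula of size polynomial in $n$.

First, for every $c$ there are formulas with polynomial-size DRAT refutations on which every WSR refutation with memory $n^c$ has length $2^{\Omega(n)}$. This holds with new variables, arbitrary witnesses and arbitrary deletions.

Second, interference cannot be eliminated while preserving both length and memory. For every $c$ there are formulas that need length $2^{\Omega(n)}$ at memory $n^c$ in every model-preserving proof system, including extended resolution and mutation logic. The same formulas have polynomial-length DRAT refutations without new variables, whose memory is a polynomial independent of $c$.

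**Keywords:** interference, unsatisfiability proofs, proof complexity, length–space trade-offs

## 1 Introduction

SAT solvers justify unsatisfiability results with proofs in formats such as DRAT [16], DPR [8], DSR [2] and WSR [14]. These formats rely on *interference*: a new clause need not follow from the current formula, provided that every model of the formula can be repaired so as to satisfy the clause too. When new variables are allowed, all of them are polynomially equivalent to extended resolution [10, 2, 3].

Rebola-Pardo [14], extending joint work with Suda [15], explained interference by making the repairs explicit. A DSR proof becomes a model-preserving proof in *mutation logic*, where each clause is prefixed by the list of all repairs performed so far. This translation ignores deletions, and its prefixes grow throughout the proof. Yet deletions are what keeps the memory of a proof checker small.

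This raises two questions. Must every translation into model-preserving proofs lose memory efficiency? If so, is there any limit to what interference can do in small memory? We answer both affirmatively.

#### Memory

As usual in space complexity [1], we do not charge for input clauses. The *memory* of a refutation is the largest total size of the other clauses present at one time. Every unsatisfiable formula over $n$ variables has a refutation with memory $O(n^2)$ and length $O(2^n)$, obtained by traversing a decision tree. All the memory bounds we consider are above this level, so they leave the proof system complete.

#### Lower bounds for interference-based proofs

The published superpolynomial lower bounds that we know of forbid new variables and restrict deletion. They cover blocked clauses [11], RAT [2] and set-blocked clauses [17]; see also [18]. With unrestricted deletion and no new variables, DRAT and WSR are polynomially equivalent [3], and no superpolynomial lower bound is known. One difficulty is that a proof may delete whichever input clauses obstruct a repair. Another is that it may prepare a repair in spare variables, and then overwrite all input variables with it.

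#### Lower bounds for model-preserving proofs

Length–space trade-offs for semantic proof systems were obtained in [9, 6] through a binary search along the proof. Closest to our setting, de Rezende, Engström, Ghannane and Risse [4] prove superpolynomial lower bounds for tree-like semantic proofs with bounded line size. We use the binary search and, like [4], we play a formula with a long description against proof lines with short ones. These arguments follow one fixed assignment through the proof, so they do not apply once the proof can change the assignment.

#### Contributions

In Section 3 we define two variants of the pigeonhole formula in which holes are looked up in random tables. Each has $\Theta(n)$ variables and about $q^2$ clauses, where $q$ is at least a sufficiently large power of $n$. For every fixed $\epsilon>0$ we show the following.

- **A lower bound for WSR in bounded memory** (Theorem 5). The first formula needs WSR refutations of length $2^{\Omega(n)}$ at memory $q^{1-\epsilon}$. At memory $q^{1+\epsilon}$ it has a DRAT refutation of length $q^{2+\epsilon}$. Apart from memory, nothing is restricted: new variables, witnesses, deletions and the number of interference steps are arbitrary.
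- **A separation of interference from inference** (Theorem 6). The second formula has a DRAT refutation without new variables, with length $q^{2+\epsilon}$ and memory $n^{O(1)}$. Every model-preserving refutation with memory $q^{1-\epsilon}$ has length $2^{\Omega(n)}$, whatever its lines and rules are.

The second result shows that the first cannot be obtained from a general translation into model-preserving proofs. Our main new tool is instead a rigidity lemma (Section 5.2), which uses the mutation semantics of [14]. Roughly, a repair with a short description must break some input clause. If the proof keeps that clause, the repair cannot be justified. If it deletes the clause, the remaining formula becomes satisfiable.

Both formulas are non-explicit, and the memory bounds are below their size. We prove no lower bound for WSR with unbounded memory.

## 2 Preliminaries

We follow the notation of [14]. The complement $\overline C$ of a clause is a cube, and vice versa. An *atomic substitution* $\sigma$ maps variables to literals or truth constants. It *trivializes* a clause $D$ if it turns $D$ into a tautology; otherwise $D|_\sigma$ denotes the resulting clause. The *mutation* $(\sigma:=\overline C)$ sends a model $I$ to $I\circ\sigma$ if $I$ falsifies $C$, and to $I$ otherwise.

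### 2.1 Interference-based proofs

A clause $C$ is a *RUP clause* over a formula $G$ if unit propagation on $G$ under $\overline C$ reaches a conflict. It is a *RAT clause* upon $l\in C$ if, for every $D\in G$ containing $\overline l$, the disjunction $C\vee(D\setminus\{\overline l\})$ is a tautology or a RUP clause over $G$.

**Definition 1** ([14]). A clause $C$ is a *WSR clause* over $G$ upon $\sigma$ modulo $\Delta\subseteq G$ if every $D\in(G\setminus\Delta)\cup\{C\}$ meets one of three conditions: $\sigma$ trivializes $D$; or $\overline C\models D|_\sigma$; or $C\vee D|_\sigma$ is a RUP clause over $G$.

A *WSR refutation* of $F$ of *length* $T$ is a sequence of accumulated formulas $F=G_0,\dots,G_T$, where $G_T$ contains the empty clause. Each step either deletes clauses, or replaces $G_t$ by $(G_t\setminus\Delta)\cup\{C\}$ as in Definition 1. The mutation $\varepsilon_t$ of the step is the identity in the first case and $(\sigma:=\overline C)$ in the second. Clauses may contain new variables. Steps preserve satisfiability [14], so every $G_t$ is unsatisfiable.

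A *DRAT refutation* uses only deletions, RUP clauses and RAT clauses. DRAT, DPR and DSR refutations are WSR refutations with the same accumulated formulas.

The *lemmas* at time $t$ are the clauses in $L_t=G_t\setminus F$. The *memory* of the refutation is $\max_t\sum_{C\in L_t}(|C|+1)$. Neither the witnesses nor the list of deleted input clauses count towards it.

Although a WSR step depends on the whole formula, each clause it keeps depends on few input clauses.

**Lemma 2.** *Let $F$ have $n$ variables. For every step $t$ and every $D\in G_{t+1}$ there is a set $\operatorname{supp}_t(D)\subseteq F$ of at most $n+2$ clauses such that $I\models L_t\cup\operatorname{supp}_t(D)$ implies $I\circ\varepsilon_t\models D$.*

*Proof.* Put $D$ in the set if $D\in F$. If the step requires a RUP check for $D$, add the input clauses used in that check. At most $n$ of them propagate a literal, and at most one is the conflict.

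Let $I\models L_t\cup\operatorname{supp}_t(D)$. If the step is a deletion or $I\models C$, then $I\circ\varepsilon_t=I$, which satisfies $D$. Otherwise $I\circ\varepsilon_t=I\circ\sigma$. If $\sigma$ trivializes $D$, we are done. The other two conditions in Definition 1 both give $I\models D|_\sigma$, because $I$ falsifies $C$ and satisfies all clauses used in the RUP check. ∎

We also need one known upper bound. Let $K=2^k+1$, and let $y_1,\dots,y_K$ be blocks of $k$ variables. The *bit pigeonhole formula* $\mathrm{BPHP}_K$ consists of the clauses $(y_i\ne h)\vee(y_j\ne h)$ for $i<j$ and $h\in\{0,1\}^k$.

**Theorem 3** ([2, Theorems 3.3 and 4.4]). *$\mathrm{BPHP}_K$ has a DRAT refutation of size $K^{O(1)}$ without new variables.*

### 2.2 Model-preserving proofs

A *semantics* is a computable map that, given the number of input variables, assigns to each binary string $s$ a set $[\![s]\!]$ of assignments to those variables. We think of $s$ as the lines currently stored.

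**Definition 4.** A *model-preserving refutation* of $F$ with length $T$ and memory $\lambda$ is a sequence of strings $s_0,\dots,s_T$, each of at most $\lambda$ bits, such that:

1. $[\![s_0]\!]$ contains all assignments, and $[\![s_T]\!]$ is empty.
2. For each $t<T$ there is a set of at most $\lambda$ clauses of $F$ such that every assignment in $[\![s_t]\!]$ satisfying them lies in $[\![s_{t+1}]\!]$.

This covers resolution, cutting planes, Frege systems and the mutation logic calculus of [14]. In each of them, lines may be erased and input clauses may be read again at any time. It also covers extended resolution and extended Frege with deletion: take $[\![s]\!]$ to be the assignments that extend to a model of the stored lines.

## 3 Pigeonhole problems with lookup tables

We have $K=2^k+1$ pigeons and the set of holes $H=\{0,1\}^k$. Pigeon $i$ owns a block $x_i$ of $w$ variables, whose value we call its *name*. We write
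$$q=2^w,\qquad n=Kw,\qquad X=(\{0,1\}^w)^K .$$
A *position* is a pair $(i,u)$ of a pigeon and a name. We use two tables indexed by positions:

- the entry $g(i,u)=(g_0(i,u),g_1(i,u))$ is a pair of holes;
- the *pointer* $p(i,u)$ is one of the $n$ variables.

Each formula is specified by a family of cubes called *placements*, each of which puts one pigeon in one hole. The formula has the clause $\overline P\vee\overline{P'}$ for every two mutually consistent placements $P,P'$ that put different pigeons in the same hole.

**The formula $\Psi$.** For each name $u$ and bit $b$, the cube
$$(x_i=u)\wedge(p(i,u)=b),$$
if consistent, puts pigeon $i$ in hole $g_b(i,u)$. Thus a name offers two holes, and the variable it points to chooses between them.

**The formula $\Phi$.** Here pointers are not used. Pigeon $i$ also owns a variable $c_i$ and a block $y_i$ of $k$ variables. The *indirect* placement $\overline{c_i}\wedge(x_i=u)$ puts it in hole $g_0(i,u)$. The *direct* placement $c_i\wedge(y_i=h)$ puts it in hole $h$. We identify $X$ with the assignments in which all $c_i$ and $y_i$ are zero.

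Every assignment satisfies exactly one placement of each pigeon, so both formulas are unsatisfiable. For $w>k$ they have at most $2n$ variables and at most $2K^2q^2$ clauses. They have at least $q^2$ clauses, since each clause excludes at most a $q^{-2}$ fraction of $X$.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there are $\alpha,\delta>0$ such that, whenever $K\ge\alpha$ and $q\ge n^\alpha$, there are tables for which the following hold.*

*(a) $\Psi$ has a DRAT refutation with length at most $q^{2+\epsilon}$ and memory at most $q^{1+\epsilon}$.*

*(b) Every WSR refutation of $\Psi$ with memory at most $q^{1-\epsilon}$ has length at least $2^{\delta n}$.*

**Theorem 6.** *For the same parameters and tables, the following hold.*

*(a) $\Phi$ has a DRAT refutation without new variables, with length at most $q^{2+\epsilon}$ and memory $n^{O(1)}$. The exponent is an absolute constant.*

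*(b) Fix any semantics, and let $K$ be large enough in terms of it. Every model-preserving refutation of $\Phi$ with memory at most $q^{1-\epsilon}$ has length at least $2^{\delta n}$.*

To obtain the statements in the abstract, take $\epsilon=1/2$ and the least $w$ with $q\ge n^{\max(\alpha,2c)}$. The formulas then have size polynomial in $n$.

Taking $w=K$ instead makes the gap in memory much larger. If $\Phi$ has $m$ clauses, DRAT then refutes it in polynomial length with memory polylogarithmic in $m$. Model-preserving refutations need length $m^{\Omega(\log m)}$ even with memory $m^{1/2-\epsilon}$.

### 3.1 Short refutations

Both refutations use the following routine. Suppose that we can introduce the clause $\overline Q\vee B$ for each leaf cube $Q$ of a decision tree of depth $d$. Visit the leaves in depth-first order, and replace the clauses of two sibling nodes by their resolvent as soon as both are present. This derives $B$ with a constant number of further steps per leaf, and holds $O(d)$ clauses at a time.

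*Proof of Theorem 5(a).* Take new blocks $y_1,\dots,y_K$. For each placement $P$ of pigeon $i$ in hole $h$ and each $l\le k$, introduce the definition $\overline P\vee(y_{il}=h_l)$. It is a RAT clause upon its last literal, because two different placements of one pigeon contradict each other. The definitions have total size $O(Kqkw)$.

Now let $B$ be the clause $(y_i\ne h)\vee(y_j\ne h)$. Consider the decision tree that reads $x_i$, $x_j$ and the two variables they point to. Each leaf cube $Q$ contains a placement of each of the two pigeons. If both use hole $h$, an input clause subsumes $\overline Q\vee B$; otherwise a definition does. So the routine derives $B$ in $O(q^2)$ steps.

After deriving all of $\mathrm{BPHP}_K$, delete the other clauses and apply Theorem 3. The length is $O(K^3q^2)+K^{O(1)}$ and the memory is $O(Kqkw)+n^{O(1)}$. These meet the stated bounds when $\alpha$ is large. ∎

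That refutation stores a copy of the tables. For $\Phi$ we can avoid this by overwriting the model, and then forgetting why it was overwritten.

*Proof of Theorem 6(a).* We derive the unit clauses $[c_i]$ one pigeon at a time. For a name $u$, let $E_u$ be the clause $c_i\vee(x_i\ne u)$, and let $h=g_0(i,u)$. We derive $E_u$ as follows.

1. For each $l\le k$, introduce $E_u\vee(y_{il}=h_l)$ as a RAT clause upon its last literal. Every clause with the complementary literal contains $\overline{c_i}$, so all resolvents are tautologies.
2. Introduce $E_u$ as a RAT clause upon $c_i$. A clause containing $\overline{c_i}$ has the form $\overline{c_i}\vee(y_i\ne h')\vee\overline{P'}$, where $P'$ puts another pigeon in $h'$. If $h'=h$, the input clause $E_u\vee\overline{P'}$ subsumes the resolvent. Otherwise a clause from step 1 does.
3. Delete the clauses from step 1.

The routine above combines the clauses $E_u$ into $[c_i]$. Once all these unit clauses are present, the clauses of $\mathrm{BPHP}_K$ are RUP clauses. Introduce them, delete everything else and apply Theorem 3. The length is $O(K^2q^2)+K^{O(1)}$ and the memory is $O(w^2)+K^{O(1)}$. ∎

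This argument fails for $\Psi$, where changing any variable may move the pigeons that point to it. The rest of the paper shows that no other argument works either.

## 4 Sets with short descriptions

Fix $\gamma\le\min(\epsilon/3,1/10)$ such that $1/\gamma$ is an integer. We use the parameters
$$\lambda=q^{1-3\gamma},\quad \Lambda=q^{1-2\gamma},\quad \kappa=\frac{36}\gamma,\quad d_1=\Big\lfloor\frac{\gamma^3K}{2400}\Big\rfloor,\quad d_2=\frac{4d_1}\gamma,\quad d_3=\frac{6d_2}\gamma .$$
Note that $3d_3\le\gamma K/32$. By taking $\alpha$ large, we may assume that $n$ exceeds any given constant and that
$$d_1\ge10,\qquad q^\gamma\ge n^{100},\qquad n^{(\kappa+10)K}\le q^{d_1}. \tag{1}$$

A *description* of a finite object is a program that prints it on a fixed universal machine. An object is *simple* if it has a description of at most $\Lambda$ bits. It is *$p$-simple* if it has such a description when programs may read the table $p$. Programs never read $g$. For each $p$, there are fewer than $2^{\Lambda+1}$ objects of either kind.

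Everything in this section applies to both $\Psi$ and $\Phi$.

### 4.1 Cells

Let $Y\subseteq X$ be nonempty. A pigeon is *fixed* in $Y$ if its name is constant on $Y$, and *free* otherwise. We call $Y$ a *cell* if
$$\Pr_{x\in Y}[x_J=a]\le q^{-(1-\gamma)|J|}$$
for every set $J$ of free pigeons and every tuple $a$ of names. The next lemma is the density-restoring partition of [5, 7], with a small addition for pointers.

**Lemma 7.** *Let $S\subseteq X$ and let $d\ge1$ be an integer. From $S$ and $d$ one can compute a partition of $S$ into*

- *at most $q^{2d}$ cells, each with fewer than $d$ fixed pigeons, and*
- *a remainder of at most $2^Kq^{K-\gamma d}$ points.*

*Given $p$ as well, one can also ensure that every variable pointed to by a fixed pigeon of a cell is constant on that cell.*

*Proof.* For the second version, let the *tag* of pigeon $i$ in $x$ be the value in $x$ of the variable $p(i,x_i)$. For the first, let all tags be zero.

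Let $R\ne\emptyset$ be the set of points not yet covered. Choose an inclusion-maximal set $U$ of pigeons such that some choice of names and tags for $U$ is shared by at least $(2q^{1-\gamma})^{-|U|}|R|$ points of $R$. The empty set qualifies, so $U$ exists. Let $Y$ be the set of these points.

If $|U|\ge d$, then $|R|\le(2q^{1-\gamma})^{|U|}q^{K-|U|}\le2^Kq^{K-\gamma d}$, and we stop with remainder $R$.

Otherwise we remove $Y$ from $R$ and repeat. The set $Y$ is a cell whose fixed pigeons are those in $U$. Indeed, if some $J$ disjoint from $U$ violated the cell inequality, its most frequent tags would show that $U\cup J$ also qualifies. No choice of $U$, names and tags is used twice, so there are at most $\sum_{j<d}(2Kq)^j\le q^{2d}$ cells. ∎

### 4.2 Choosing the tables

We want the entries read by the free pigeons of a simple cell to look independent and uniform. Let $A=H^2$.

A *probe* on a set $Y'\subseteq X$ is a function from $Y'$ to positions. The *standard probe* of pigeon $j$ is $x\mapsto(j,x_j)$. A *test* is a triple $(Y,Y',W)$, where $Y$ is a cell, $Y'\subseteq Y$, and $W=(W_1,\dots,W_r)$ is a list of probes on $Y'$ with pairwise disjoint ranges. The list must consist of

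- the standard probes of all free pigeons of $Y$, and
- at most two *extra* probes, each of which takes every value on at most $q^{-(1-\gamma)}|Y|$ points.

For a test and a pattern $a\in A^r$, let
$$\beta=\frac{|Y'|}{|Y|},\qquad \rho(a)=\frac{|A|^r}{|Y|}\,\big|\{x\in Y' : g(W_s(x))=a_s\text{ for all }s\}\big| .$$

**Lemma 8.** *There are tables $p$ and $g$ with the following properties.*

*(i) Let $Y\subseteq X$ be simple and nonempty, and suppose that no name of pigeon $j$ has probability above $q^{-(1-3\gamma/2)}$ in $Y$. Then $\Pr_{x\in Y}[p(j,x_j)\text{ is }\xi]\ge1/(2n)$ for every variable $\xi$.*

*(ii) Every $p$-simple test satisfies $|\rho(a)-\beta|\le n^{-6}$ for all $a$.*

*(iii) Every $p$-simple test without extra probes satisfies $\rho(a)\le n^\kappa\beta+q^{-3}$ for all $a$.*

*Proof.* Choose $p$ uniformly at random. For given $Y$, $j$ and $\xi$, the probability in (i) is a weighted sum of independent indicators. Its mean is $1/n$, and the squared weights add up to at most $q^{-(1-3\gamma/2)}$. By Hoeffding's inequality, (i) fails with probability at most $\exp(-q^{1-3\gamma/2}/(2n^2))\le2^{-3\Lambda}$. A union bound yields a table $p$ satisfying (i).

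Fix this $p$ and choose $g$ uniformly at random. Identify $A$ with $\mathbb F_2^{2k}$. For a test and a tuple $\chi=(\chi_1,\dots,\chi_r)$ of characters of $A$, let
$$f_\chi=\frac1{|Y|}\sum_{x\in Y'}\prod_s\chi_s\big(g(W_s(x))\big).$$
Then $\rho(a)=\sum_\chi f_\chi\prod_s\chi_s(a_s)$. We always have $|f_\chi|\le\beta$, and $f_\chi=\beta$ when $\chi$ is trivial.

For nontrivial $\chi$, let $J$ be the set of standard probes with a nontrivial character. If there are none, let $J$ consist of one extra probe with a nontrivial character. Condition on all entries of $g$ outside the ranges of the probes in $J$. Since ranges are disjoint, $f_\chi$ becomes a multilinear polynomial of degree $|J|$ in independent uniform signs. These are the values $\chi_s(g(v))$, for $s\in J$ and $v$ in the range of $W_s$. The coefficients have absolute values at most $q^{-(1-\gamma)|J|}$, and these absolute values add up to at most 1. Hence $\|f_\chi\|_2\le q^{-(1-\gamma)|J|/2}$.

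Bonami's inequality [12, Theorem 9.21] states that $\|f\|_t\le(t-1)^{j/2}\|f\|_2$ for $t\ge2$ and every polynomial $f$ of degree at most $j$ in independent uniform signs. Take $t=3\Lambda$ and apply Markov's inequality to $|f_\chi|^t$. Except with probability $2^{-3\Lambda}$, we get
$$|f_\chi|\le2(3q^{-\gamma})^{|J|/2}\le\eta^{|J|},\qquad\text{where }\eta=4q^{-\gamma/2}.$$
There are fewer than $2^{\Lambda+1}$ $p$-simple tests, each with at most $|A|^{K+2}\le2^\Lambda$ tuples $\chi$. So some $g$ satisfies all these bounds.

By (1), $K|A|\eta\le q^{-\gamma/4}\le n^{-25}$. Summing over nontrivial $\chi$ gives (ii):
$$|\rho(a)-\beta|\le|A|^2\big((1+|A|\eta)^K-1\big)+|A|^2\eta\le n^{-6}.$$
For (iii), at most $(K|A|)^{12/\gamma}\le n^\kappa$ tuples have at most $12/\gamma$ nontrivial characters, and each contributes at most $\beta$. The other tuples contribute at most $\sum_{j>12/\gamma}q^{-\gamma j/4}\le q^{-3}$. ∎

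We fix these tables from now on. The proof shows that almost all tables would do.

### 4.3 Live cells

A cell is *live* if the holes of its fixed pigeons are constant on it and pairwise distinct. No short list of input clauses can exclude a live cell.

**Lemma 9.** *Every set of fewer than $q^{1-\gamma}$ input clauses is satisfied by some point of every live cell.*

*Proof.* A clause about two fixed pigeons holds throughout the cell, and so does a clause of $\Phi$ with a direct placement. Any other clause is falsified only when a free pigeon has one particular name. This has probability at most $q^{-(1-\gamma)}$. ∎

We next show that a partition into few sets with short descriptions always leaves a live cell. The counting is in the spirit of the corruption bound for set disjointness [13].

For $Z\subseteq X$ and a partial map $z$ from pigeons to holes, let
$$Z[z]=\{x\in Z : g(j,x_j)=(z(j),z(j))\text{ for all }j\in\operatorname{dom}z\}.$$
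At every point of $Z[z]$, pigeon $j\in\operatorname{dom}z$ sits in hole $z(j)$, whatever it points to.

**Lemma 10.** *Let $d$ be an integer with $d_1\le d\le\gamma K/32$, and let $d'=4d/\gamma$. Let $Z\subseteq X$ be a disjoint union of at most $q^d$ parts, each with a description of at most $\Lambda/2$ bits that may read $p$. Let $U$ be a set of at most $d$ pigeons, and assume the following.*

*(a) The names of the pigeons in $U$ are constant on each part. Their holes are constant on $Z$ and pairwise distinct.*

*(b) There is $M\ge q^{K-d}$ such that $0.9M\le|Z[z]|\le1.1M$ for every $z\colon[K]\setminus U\to H$.*

*Apply the first version of Lemma 7 to each part, with parameter $d'$. Then one of the resulting cells is live and has at least $q^{K-3d'}$ points.*

*Proof.* Discard the remainders, and all cells with fewer than $q^{K-3d'}$ points. By (1), the number of discarded points is at most
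$$q^d\big(2^Kq^{K-4d}+q^{2d'}q^{K-3d'}\big)\le M/10 .$$
Each remaining cell is specified by its part and $O(n)$ further bits, so Lemma 8 applies to it. It fixes all pigeons in $U$.

Give a cell $Y$ with $r$ free pigeons the weight $|Y|\,|A|^{-r}$. Say that $Y$ *agrees* with $z$ if each of its fixed pigeons $j\notin U$ reads the entry $(z(j),z(j))$. If it does not, $Y[z]$ is empty. If it does, Lemma 8(ii) shows that $|Y[z]|$ is within a factor $1\pm n^{-6}$ of the weight. So the total weight $\omega(z)$ of the remaining cells that agree with $z$ satisfies
$$0.79M\le\omega(z)\le1.11M. \tag{2}$$

Suppose that no remaining cell is live. There are $K'=K-|U|$ pigeons outside $U$, and $K'-1$ holes not used by $U$. We consider only maps $z$ into these holes. A cell that agrees with such a map must fix two pigeons that collide under it, as otherwise the cell would be live.

Choose distinct pigeons $i_1,j_1,i_2,j_2\notin U$ uniformly at random. Then choose a uniformly random map $z^*$ whose only collisions are $\{i_1,j_1\}$ and $\{i_2,j_2\}$. It leaves exactly one available hole empty. Obtain $z_1$ from $z^*$ by moving $j_2$ to that hole, and obtain $z_2$ by moving $j_1$ there instead. The only collision of $z_s$ is $\{i_s,j_s\}$.

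A cell that agrees with $z_1$ fixes $j_1$, and $z_1(j_1)\ne z_2(j_1)$. So no cell agrees with both $z_1$ and $z_2$.

A cell that agrees with $z_1$ also agrees with $z^*$, unless it fixes $j_2$. Given $z_1$, the pigeon $j_2$ is uniform among the $K'-2\ge K/2$ pigeons that do not collide. The cell fixes fewer than $d'\le K/8$ pigeons, so it agrees with $z^*$ with probability at least $3/4$. The same holds for $z_2$. Therefore
$$\mathbb E[\omega(z^*)]\ge\tfrac34\,\mathbb E[\omega(z_1)]+\tfrac34\,\mathbb E[\omega(z_2)]\ge1.185M,$$
which contradicts (2). ∎

**Corollary 11.** *Let $X$ be partitioned into at most $q^{d_1}$ parts, each with a description of at most $\Lambda/2$ bits. Then some part contains a live cell with fewer than $d_2$ fixed pigeons and at least $q^{K-3d_2}$ points. The cell is computable from that part and $O(n)$ further bits.*

*Proof.* Apply Lemma 10 with $Z=X$, $U=\emptyset$ and $d=d_1$. Since $X$ is a cell, Lemma 8(ii) gives condition (b) with $M=q^K|A|^{-K}\ge q^{K-d_1}$. ∎

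## 5 Lower bounds

We show that refutations with memory at most $\lambda$ have length greater than $q^{d_1-1}$. This suffices for both theorems, because $\lambda\ge q^{1-\epsilon}$ and $q^{d_1-1}\ge2^{\delta n}$ for $\delta=\gamma^3/3000$.

Both proofs start with a binary search, as in [9]. Let $S_0,\dots,S_T$ be subsets of $X$ with $S_0=X$, $S_T=\emptyset$ and $T\le2^n$. For each $x\in X$, bisecting the interval $[0,T]$ finds an index $t$ with $x\in S_t\setminus S_{t+1}$. Let $B_t$ be the set of points for which it returns $t$. The sets $B_t$ partition $X$. Each corresponds to one branch of the search, so it is an intersection of at most $n$ sets of the form $S_u$ or $X\setminus S_u$.

### 5.1 Model-preserving proofs

*Proof of Theorem 6(b).* Suppose that a refutation has memory at most $\lambda$ and length $T\le q^{d_1-1}$. Let $S_t=[\![s_t]\!]\cap X$. Every point of $B_t$ falsifies one of the at most $\lambda$ input clauses used in step $t$. Split $B_t$ according to the first such clause.

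This partitions $X$ into at most $T\lambda\le q^{d_1}$ parts. Each is described by at most $n$ strings of the refutation, the clauses of one step, the program for the semantics, and $O(n)$ further bits. The total is $O(n\lambda)\le\Lambda/2$ bits. By Corollary 11, some part contains a live cell. All points of that cell falsify the same input clause, which contradicts Lemma 9. ∎

### 5.2 Simple mutations have fixed points

A WSR step can remove an assignment from $S_t$ by sending it elsewhere. The next lemma shows that, for $\Psi$, this cannot happen throughout a large live cell. In our application, $\varphi$ will be the mutation and $F'$ the set of input clauses that have not been deleted. We assume nothing about the size or the description of $F'$.

**Lemma 12.** *Let $Y$ be a live cell for $\Psi$ with fewer than $d_2$ fixed pigeons and $|Y|\ge q^{K-3d_2}$. Let $\varphi\colon Y\to X$ be such that $(Y,\varphi)$ has a description of at most $\Lambda/4$ bits that does not read $p$. Let $F'\subseteq\Psi$, and for each $D\in F'$ let $\operatorname{supp}(D)\subseteq\Psi$ have at most $n+2$ clauses. Assume that for every $x\in Y$:*

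*(a) $\varphi(x)$ falsifies some clause of $F'$;*

*(b) whenever $\varphi(x)$ falsifies $D\in F'$, the point $x$ falsifies some clause of $\operatorname{supp}(D)$.*

*Then $\varphi(x)=x$ for some $x\in Y$.*

*Proof.* Suppose that $\varphi$ has no fixed point. We first show that $\varphi$ loses little information. We then find many points at which it creates a new collision, and derive a contradiction from that collision. Every set to which we apply Lemma 8 or Lemma 10 is computed from $(Y,\varphi)$ and $O(n)$ further bits, using $p$ only where we say so.

**Step 1: $\varphi$ is nearly injective on half of $Y$.** Let $\theta=n^{-\kappa-5}$. For a tuple $\tau=(i',j',u,v)$ of two pigeons $i'<j'$ and two names, let
$$Y_\tau=\{x\in Y:\varphi(x)_{i'}=u,\ \varphi(x)_{j'}=v\}.$$
Call a name *likely* for pigeon $i$ given $\tau$ if $i$ has that name in at least $\theta|Y_\tau|$ points of $Y_\tau$. For a free pigeon $i$, let $N_i$ be the set of all $x\in Y$ such that $x_i$ is not likely given any $\tau$ with $x\in Y_\tau$. This set is simple, and we claim that $|N_i|\le|Y|/(2K)$.

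Since $Y$ is live, there is a map $z$ from its free pigeons to the unused holes with exactly one collision, which involves $i$. Let $x\in N_i[z]$. By (a), $\varphi(x)$ falsifies some $D\in F'$. The two placements in $D$ give a tuple $\tau$ with $x\in Y_\tau$, and at most four input clauses give the same $\tau$. By (b), $x$ falsifies a clause of $\operatorname{supp}(D)$. That clause describes the only collision in $x$, so it spells out $x_i$.

Thus each $\tau$ leaves at most $4(n+2)$ candidates for $x_i$. So $N_i[z]$ is covered by the sets $\{x\in Y_\tau:x_i=a\}$, where $a$ is a candidate that is not likely given $\tau$. Each of these sets is simple on its own, although the list of candidates need not be. There are at most $2K^2(n+2)q^2$ of them, and their sizes add up to at most $2K^2(n+2)\theta|Y|$.

Apply Lemma 8(ii) to $N_i$ and Lemma 8(iii) to each covering set, all with the pattern given by $z$. We obtain
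$$\frac{|N_i|}{|Y|}-n^{-6}\le2K^2(n+2)\big(n^\kappa\theta+q^{-1}\big)\le\frac8{n^2},$$
which proves the claim.

Let $Y_1=Y\setminus\bigcup_iN_i$, so that $|Y_1|\ge|Y|/2$. For $x\in Y_1$, the image $\varphi(x)$ leaves at most $K^2/\theta\le n^{\kappa+7}$ possibilities for each free name $x_i$. Hence
$$\text{every point has at most }n^{(\kappa+7)K}\text{ preimages in }Y_1. \tag{3}$$

**Step 2: choosing two pigeons and a pointer.** Call a name $u$ *heavy* for pigeon $j$ if more than $q^{-(1-\gamma)}|Y|$ points $x\in Y$ have $\varphi(x)_j=u$. Each pigeon has at most $q^{1-\gamma}$ heavy names. So at most $2^Kq^{K-\gamma K/2}$ points of $X$ have $K/2$ or more heavy names. By (3) and (1), they have at most $q^{d_1+K-\gamma K/2}\le|Y|/4$ preimages in $Y_1$.

Therefore at least $|Y|/4$ points $x\in Y_1$ have two free pigeons $j_1\ne j_2$ whose names in $\varphi(x)$ are not heavy. Classify these points by the following data, taking the first choice whenever there are several:

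- the pigeons $j_1$ and $j_2$;
- a variable $\xi$ on which $x$ and $\varphi(x)$ differ, and its value in $x$;
- for each $s\in\{1,2\}$, either the fact that $\varphi(x)_{j_s}=x_{j_s}$, or a variable of block $j_s$ on which they differ, and its value in $x$.

In the last case we say that $j_s$ is *renamed*. There are at most $K^2\cdot2n\cdot(2w+1)^2\le18n^3$ classes. So some class $Y_2$ has at least $|Y|/(72n^3)$ points.

The set $Y_2$ is simple. Each name of $j_1$ has probability at most $72n^3q^{-(1-\gamma)}\le q^{-(1-3\gamma/2)}$ in it. By Lemma 8(i), the $p$-simple set
$$Y_3=\{x\in Y_2: p(j_1,x_{j_1})\text{ is }\xi\}$$
has at least $|Y|/(144n^4)$ points.

**Step 3: creating a collision in the image.** Take two different holes $h_1,h_2$ that no fixed pigeon of $Y$ uses. Let $Z$ consist of the points $x\in Y_3$ that meet three conditions:

- $g(j_1,x_{j_1})$ offers $h_1$ for the value that $\xi$ has in $x$, and $h_2$ for the other value;
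- $g(j_2,x_{j_2})=(h_2,h_2)$;
- $g(j_s,\varphi(x)_{j_s})=(h_2,h_2)$ for each renamed $j_s$.

At a point $x\in Z$, pigeons $j_1$ and $j_2$ sit in $h_1$ and $h_2$. At $\varphi(x)$, both sit in $h_2$. This is immediate except when $j_1$ is not renamed. In that case $j_1$ still points to $\xi$, whose value has changed.

Let $U$ consist of $j_1$, $j_2$ and the fixed pigeons of $Y$. Consider the test $(Y,Y_3,W)$ with the extra probe $x\mapsto(j_s,\varphi(x)_{j_s})$ for each renamed $j_s$. These probes take no heavy names. The variable recorded in Step 2 separates the range of each from that of the standard probe of $j_s$. So this is a $p$-simple test, say with $r$ probes.

Lemma 8(ii) now shows that, for every $z\colon[K]\setminus U\to H$,
$$0.99M\le|Z[z]|\le1.01M,\qquad\text{where }M=|Y_3|\,|A|^{-r}\ge q^{K-4d_2}. \tag{4}$$

**Step 4: the contradiction.** Split $Z$ into at most $q^4$ *slices*, according to the names of $j_1$ and $j_2$ in $x$ and in $\varphi(x)$. Whether a point of $Y_3$ lies in $Z$ depends only on these four names. So each slice is obtained from $Y_3$ by fixing four names, and is $p$-simple.

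Apply the second version of Lemma 7, with parameter $d_3$, to the image under $\varphi$ of each slice. Remove from $Z$ every point whose image lies in the remainder for its slice. By (3) and (1), the number of removed points is at most
$$q^4\cdot n^{(\kappa+7)K}\cdot2^Kq^{K-6d_2}\le M/100 .$$
Partition the remaining points by their slice and by the cell that contains their image. There are at most $q^{4+2d_3}\le q^{3d_3}$ parts. By (4), Lemma 10 applies with $d=3d_3$. It yields a live cell $Y^*\subseteq Y$ whose image lies within a single $p$-simple cell $V\subseteq\varphi(Z)$ of these partitions.

Every fixed pigeon of $V$ has the same placement throughout $V$. The pigeons $j_1$ and $j_2$ are fixed in $V$ and share a hole. So the fixed pigeons leave at least as many holes unused as there are free pigeons. By Lemma 8(ii), there is a point $v\in V$ at which the free pigeons occupy distinct unused holes.

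By (a), $v$ falsifies some $D\in F'$. This clause must be about two fixed pigeons, so every point of $V$ falsifies it. By (b), every point of $Y^*$ then falsifies one of the at most $n+2$ clauses of $\operatorname{supp}(D)$. This contradicts Lemma 9. ∎

### 5.3 WSR proofs

*Proof of Theorem 5(b).* Suppose that a WSR refutation of $\Psi$ has memory at most $\lambda$ and length $T\le q^{d_1-1}$. Let $S_t$ be the set of $x\in X$ that extend to a model of the lemmas $L_t$. Then $S_0=X$ and $S_T=\emptyset$, so the sets $B_t$ are defined.

For $x\in B_t$, let $I_x$ be the lexicographically first extension of $x$ that satisfies $L_t$, with all new variables outside $L_t$ set to false. Let $\varphi_t(x)$ be the restriction of $I_x\circ\varepsilon_t$ to the input variables. Split $B_t$ according to the first lemma of $L_{t+1}$ that $I_x\circ\varepsilon_t$ falsifies, with one more part for the points where it falsifies none. This partitions $X$ into at most $T(\lambda+1)\le q^{d_1}$ parts.

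Each part, together with $\varphi_t$, is computable from:

- the lemma sets met in the binary search, together with $L_t$ and $L_{t+1}$;
- the introduced clause, if any, which is an input clause or belongs to $L_{t+1}$;
- the values of the witness on the input variables and on the variables of $L_{t+1}$;
- $O(n)$ further bits.

After renumbering the new variables, this takes $O(n^2\lambda)\le\Lambda/8$ bits. In particular, the description mentions neither the tables nor the deleted input clauses. By Corollary 11, some part of some $B_t$ contains a live cell $Y$ with fewer than $d_2$ fixed pigeons and at least $q^{K-3d_2}$ points. The pair $(Y,\varphi_t)$ has a description of at most $\Lambda/4$ bits.

Suppose first that this part belongs to a lemma $D\in L_{t+1}$. By Lemma 2, every point of $Y$ falsifies a clause of $\operatorname{supp}_t(D)$. This contradicts Lemma 9.

Otherwise $I_x\circ\varepsilon_t\models L_{t+1}$ for all $x\in Y$. Let $F'=G_{t+1}\cap\Psi$. Since $G_{t+1}$ is unsatisfiable, $\varphi_t(x)$ falsifies a clause of $F'$. This is condition (a) of Lemma 12, and Lemma 2 provides condition (b). Hence $\varphi_t(x)=x$ for some $x\in Y$. But $\varphi_t(x)\in S_{t+1}$, whereas $x\in B_t$ lies outside $S_{t+1}$. This contradiction completes the proof. ∎

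## 6 Conclusion

Measured by size alone, interference with new variables is equivalent to extended resolution. Once memory is also measured, it can be exponentially stronger than every model-preserving proof system, even without new variables. Any translation of DRAT into such a system, including those in [10, 14], must therefore give up either length or memory on some formulas.

Interference in bounded memory nevertheless has limits. On $\Psi$, a memory of about the square root of the formula size separates length $2^{\Omega(n)}$ from length nearly linear in the formula. The threshold is the same for DRAT and for WSR.

Our lower bounds need the stored lemmas to be shorter than the tables. They do not settle whether WSR without new variables simulates extended resolution [2, 3], even in bounded memory. It would also be interesting to replace the random tables by explicit ones.
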